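# How many independence tests does it take to justify an adjustment set?

Claude

*Autonomous unpublished manuscript*

**Abstract**

When all covariates precede the treatment, two conditional independence tests suffice to justify an adjustment set whenever any number of tests can (Entner, Hoyer and Spirtes, 2013). We ask what replaces the number two when $k\ge 1$ of the $n$ covariates are not known to precede the treatment. With arbitrary latent confounding, the worst-case answer is $\Theta(kn)$. A single post-treatment covariate thus rules out every complete system of rules that uses a bounded number of tests, and with no ordering knowledge the cost is quadratic. The upper bound comes from elementary rules that we prove sound and complete. The lower bound exploits the fact that a variable affected by the treatment can be the only witness to the absence of confounding.

## 1 INTRODUCTION

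Causal effects are commonly estimated from observational data by adjusting for covariates. When the causal graph is unknown, the choice of covariates has to be defended, and conditional independence tests offer one way to do so. Each test may be wrong, so it matters how many of them the defence rests on.

Entner et al. (2013) settled this for covariates that precede the treatment $x$ and the outcome $y$. Their rule R1 looks for a covariate $w$, called a *witness*, and a set $Z$ such that
$$w\not\perp y\mid Z \qquad\text{and}\qquad w\perp y\mid Z\cup\{x\}.$$
These two statements imply that $x$ affects $y$ and that $Z$ is a valid adjustment set. If no such pair exists, then no collection of tests justifies such a conclusion for any set. The search may be long, but the justification always has length two.

Among their open problems is the extension to covariates that may follow the treatment. Complete methods for this case now exist, based on learning all or part of an equivalence class of graphs (see Section 5). They do not tell us whether a short justification still exists. In this paper we show that it has polynomial but unbounded length, and we determine that length up to a constant factor.

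## 2 MODEL AND PROBLEM SETUP

A *structure* is a directed acyclic graph (DAG) over observed variables $\{x,y\}\cup\mathcal W\cup\mathcal K$ and any number of latent variables. The $m$ covariates in $\mathcal W$ are *baseline* covariates: no observed variable outside $\mathcal W$ is an ancestor of any of them. Nothing more is assumed about the $k$ covariates in $\mathcal K$. We write $n=m+k$.

We assume faithfulness and no selection bias, so that conditional independence, written $\perp$, coincides with d-separation. Entner et al. consider $k=0$ and also assume that $y$ is not an ancestor of $x$. Our results hold with or without that assumption, since the counterexamples in Theorems 2 and 4 satisfy it.

A set $Z$ of covariates is *admissible* if it contains no descendant of $x$ and blocks every path between $x$ and $y$ that points into $x$. In that case $P(y\mid \mathrm{do}(x))=\sum_Z P(y\mid x,Z)P(Z)$ (Pearl, 2009). The possible verdicts are:

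- `'±'`: $x$ is an ancestor of $y$, and a specified set $Z$ is admissible;
- `'0'`: $x$ is not an ancestor of $y$;
- `'?'`: neither of these can be inferred.

**Definition 1 (Certificate).** A *test* is a statement $a\perp b\mid S$ or $a\not\perp b\mid S$ about two observed variables and a set of other observed variables. A *certificate* for a verdict is a list of tests, all true in the generating structure, such that the verdict is correct in every structure that satisfies the list.

Post-treatment covariates can mislead. Write $a\leftrightarrow b$ for a latent common parent. In the structure with $w\leftarrow x\to y$ and $x\leftrightarrow y$, rule R1 wrongly accepts $Z=\emptyset$.

They can also help. Take $\mathcal W=\{p,q\}$ and the edges
$$p\to q,\qquad x\leftrightarrow q\leftrightarrow w,\qquad x\to w,\qquad p\to y,\quad q\to y,\quad x\to y. \tag{1}$$
If $w$ is not measured, the only independence is $p\perp x$. It survives the addition of $x\leftrightarrow y$, so the verdict is `'?'`. If $w$ is measured, the rules below certify $Z=\{p,q\}$, although $w$ is an effect of the treatment and may even be recorded after the outcome.

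## 3 INFERENCE RULES

The first three rules build a set $N$ of non-descendants of $x$. Start from $N=\mathcal W$ and apply them until nothing changes.

**N1:** If $v\perp x\mid S$ for some $S\subseteq N$, add $v$ to $N$.

**N2:** If $a\perp b\mid S$ and $a\not\perp b\mid S\cup\{x\}$, add $\{a,b\}\cup S$ to $N$.

**N3:** If $a,b\in N\cup\{x\}$, $x\notin S$, and

(i) $a\perp b\mid S$, and
(ii) $a\not\perp b\mid S\setminus\{v\}$ for each $v\in S\setminus N$,

add $S$ to $N$.

If $y\in N$, infer `'0'`. Otherwise choose a set $Z\subseteq N$. The next rules build a set $L$ of variables that are *linked* to $x$ through the back door given $Z$, and a set $C$ of variables that are *clear* of such a link. Both start empty.

**L1:** If $w\in N$ and $w\not\perp x\mid Z\setminus\{w\}$, add $w$ to $L$.

**L2:** If $w\notin Z\cup\{x\}$ and

(i) $a\perp b\mid S$ and $a\not\perp b\mid S\cup\{v\}$, for some $v\in Z$ and some $a,b,S$ with $x,w\in\{a,b\}\cup S$, and
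(ii) $z\not\perp x\mid Z\setminus\{z\}$ and $z\not\perp w\mid (Z\setminus\{z\})\cup\{x\}$ for each $z\in Z$,

add $w$ to $L$.

**C1:** If $t\notin Z\cup\{x\}$ and $w\perp t\mid (Z\cup T\cup\{x\})\setminus\{w\}$, for some $w\in L\cup\{x\}$ and $T\subseteq C$, add $t$ to $C$.

If $y\in C$ and $x\not\perp y\mid Z$, infer `'±'` with the set $Z$. If this happens for no $Z$, output `'?'`.

Rule C1 carries the idea of R1. If both $w$ and $t$ were linked, conditioning on $x$ would join their links at a collider and make them dependent. The difficulty is to know that $w$ is linked. For a non-descendant of $x$, one dependence shows this (L1). For other variables the dependence might run out of $x$, so L2 routes it through a collider in $Z$. We do not know which member of $Z$ plays this role, and so we test them all.

In example (1), the pair $p\perp w\mid x$ and $p\not\perp w\mid\{x,q\}$ gives condition (i) of L2, and condition (ii) also holds. Then $w\perp y\mid\{p,q,x\}$ puts $y$ in $C$.

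**Theorem 1 (Soundness).** *Whenever the rules infer* `'0'` *or* `'±'`*, the tests used form a certificate for that verdict.*

**Theorem 2 (Completeness).** *Whenever the rules output* `'?'`*, there is a structure with exactly the same conditional independences among the observed variables in which $x$ is an ancestor of $y$ and no set is admissible.*

The proofs are in the Appendix. For Theorem 2 we first find an equivalent graph in which every variable outside $N$ descends from $x$. We then show that in this graph either the rules clear every variable on a directed path from $x$ to $y$, or an equivalent graph has no admissible set.

## 4 THE LENGTH OF CERTIFICATES

Counting the tests used by the rules gives the upper bound.

**Theorem 3 (Upper bound).** *If* `'±'` *has a certificate for some set, then it has one, for a suitable set, with at most $(k+2)(n+2)$ tests. At most $n+k+1$ of these are independences. Any other set for which* `'±'` *has a certificate needs at most $n$ further tests. If* `'0'` *has a certificate, it has one with at most $2k+2$ tests.*

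The product $kn$ comes entirely from condition (ii) of L2. One might hope to avoid it with a better rule, or by sharing tests among witnesses. Our main result is that this is impossible.

**Theorem 4 (Lower bound).** *There is a constant $\gamma>0$ such that, for all $k\ge1$ and $m\ge0$ with $n\ge40$, some structure has a certificate for* `'±'`*, but every certificate for* `'±'`*, whichever set it names, contains at least $\gamma kn$ dependences.*

*This remains true if all true independences are given for free, if tests between sets of variables are allowed, and if the certificate need only show that the effect is identifiable by some formula.*

The proof enlarges example (1) to many mediators, each with its own post-treatment witness. We then select one witness at random and attach it and $x$ to disjoint halves of a large set of covariates. The corresponding mediator can now be confounded with $x$ without destroying any independence. Any single dependence detects the change with probability $O(1/(kn))$.

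The worst-case lengths for `'±'` are therefore as follows.

| Covariates not known to be baseline | Number of tests |
|---|---|
| none (Entner et al., 2013) | $2$ |
| one | $\Theta(n)$ |
| $k\ge1$ | $\Theta(kn)$ |
| all | $\Theta(n^2)$ |

In particular, already for $k=1$, no sound method that bases each verdict on a bounded number of tests is complete. In that case the extra covariate has no children in any graph used in the proof, so knowing that it was measured last does not help.

## 5 RELATED WORK

The closest work is that of Entner et al. (2013). Rules L1 and C1 adapt their witness argument, and the strategy of adding a confounder and asking which independence breaks is theirs. The principles behind N2 and N3 are due to Spirtes et al. (1999) and Claassen and Heskes (2011). The latter derive the invariant edge marks of an equivalence class by logical reasoning from tests. Watson and Silva (2022) use the same two-tier background knowledge as we do, and prove completeness relative to an oracle that always conditions on the known non-descendants.

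Given the equivalence class of the graph, complete criteria for adjustment are known (Maathuis and Colombo, 2015; Perković et al., 2018). They build on the visible edges of Zhang (2008a). The set $Z$ in our completeness proof is essentially the D-SEP set of Maathuis and Colombo, and Case 3 of that proof is a visibility argument. Lemma 2 is a counterpart, for our rules, of the arrowhead completeness theorem of Zhang (2008b).

Liu et al. (2026) give a complete local method without the pre-treatment assumption, and observe that an R1-type rule alone is then insufficient. Their rules refer to edge marks and possible descendants in a learned graph. Methods of this kind do not directly yield short certificates, because an adjacency in the learned graph asserts dependence given every conditioning set. The step from one admissible set to another in Theorem 3 uses confounding equivalence (Pearl and Paz, 2014), which LaPlante et al. (2025) also combine with R1.

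The number of tests has been studied for verifying or learning an entire equivalence class (Zhang et al., 2024; Franquesa Monés et al., 2026). To our knowledge, the bounds of Theorems 3 and 4 for adjustment sets are new, as is rule L2.

## 6 CONCLUSIONS

The two-test justification of an adjustment set depends on every covariate being pre-treatment. Without that assumption a polynomial justification still exists, and its worst-case length is $\Theta(kn)$. Only linearly many of its tests are independences, which is where faithfulness is needed.

These are oracle results, and they concern justification rather than search. Search can still take $2^m$ tests. Indeed, for each $S\subseteq\mathcal W$, make $S$ parents of both $x$ and $y$, and join every other pair except $x,y$ by a latent parent. The only independence is then $x\perp y\mid S$.

Finally, our verdict `'?'` does not exclude that an effect can be detected, or identified by a formula other than adjustment. Theorem 4 applies to such formulas, but Theorem 3 does not.

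## APPENDIX: PROOFS

### Preliminaries

We replace each structure by its latent projection, an acyclic graph on the observed variables with edges $\to$ and $\leftrightarrow$. This preserves separation, ancestry and admissibility, and every such graph is the projection of a DAG. Graphs are *equivalent* if they have the same separations.

Each vertex is its own ancestor and descendant. A set $A$ is *ancestral* if $\mathrm{An}(A)=A$. Vertices joined by $\leftrightarrow$ are *spouses*, and the connected components under $\leftrightarrow$ are *districts*. We write $a\ast\!\!\to b$ for an edge with an arrowhead at $b$. A walk is *open* given $S$ if its colliders are in $S$ and its other interior vertices are not.

We use the following known facts.

**Fact 1** (see Richardson and Spirtes, 2002; Richardson, 2003). The following are equivalent:

- $a\not\perp b\mid S$;
- some walk between $a$ and $b$ is open given $S$;
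- some path between $a$ and $b$ is *connecting*, meaning that it has no non-collider in $S$ and all its colliders are in $\mathrm{An}(\{a,b\}\cup S)$.

Such walks and paths lie within $\mathrm{An}(\{a,b\}\cup S)$. We always choose the walk to visit $a$ and $b$ only once. A vertex at which it has a tail is a proper ancestor of a member of $\{a,b\}\cup S$. Two consequences are, for $v\notin\{a,b\}\cup S$:
$$a\perp b\mid S,\ \ v\in \mathrm{An}(\{a,b\}\cup S)\ \Longrightarrow\ a\perp b\mid S\cup\{v\}, \tag{2}$$
$$a\perp b\mid S\cup\{v\},\ \ v\notin \mathrm{An}(\{a,b\}\cup S)\ \Longrightarrow\ a\perp b\mid S. \tag{3}$$

**Fact 2** (Richardson and Spirtes, 2002). Every graph is equivalent to a maximal ancestral graph (MAG) with the same ancestor relation. In a MAG, $a\ast\!\!\to b$ implies $b\notin\mathrm{An}(a)$, and non-adjacent $a,b$ are separated by $S_{ab}=\mathrm{An}(\{a,b\})\setminus\{a,b\}$.

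**Fact 3** (Sadeghi and Lauritzen, 2014). Separation satisfies the compositional graphoid axioms. If the statements $a\perp b\mid S_{ab}$, for the non-adjacent pairs of a MAG $M$, all hold in a graph $H$, then every separation of $M$ holds in $H$.

**Fact 4** (Richardson, 2003). Let $A$ be ancestral, let $v\in A$ have no child in $A$, and let $\Delta$ be the district of $v$ in the subgraph on $A$. Then $(\Delta\cup\mathrm{Pa}(\Delta))\setminus\{v\}$ separates $v$ from the rest of $A$.

**Fact 5.** Call $u\to v$ *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$ and $u,v$ have the same spouses. Reversing a covered edge of a MAG gives an equivalent MAG (Tian, 2005; Zhang and Spirtes, 2005). Two DAGs with the same skeleton and unshielded colliders are joined by a sequence of such reversals (Chickering, 1995).

### Proof of Theorem 1 (Soundness)

Consider any structure that satisfies the tests used. We first show, by induction, that $N$ contains no descendant of $x$.

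**N1:** A directed path from $x$ to $v$ would avoid $N$, and so be open given $S$.

**N2:** This follows from (2).

**N3:** Suppose $S$ contains a descendant of $x$, and let $v$ be the last one in a topological order. Then $v\notin N$, and $v$ is not an ancestor of $a$, of $b$, or of another member of $S$. By (3), condition (ii) fails.

Call $v\ne x$ *linked* if some walk from $v$ to $x$ is open given $Z$, ends with an arrowhead at $x$, and visits its endpoints only once. Every interior vertex of such a walk is also linked. For $y\notin Z$, the set $Z\subseteq N$ is admissible exactly when $y$ is not linked. We show that members of $L$ are linked and members of $C$ are not.

**L1:** The open walk from $w$ to $x$ cannot have a tail at $x$, because $Z\cup\{w\}\subseteq N$.

**L2:** By (i) and (2), $v$ is an ancestor of neither $x$ nor $w$. Let $z$ be the last descendant of $v$ in $Z$. Then $z$ is not an ancestor of $(Z\setminus\{z\})\cup\{x,w\}$, so both walks given by (ii) have an arrowhead at $z$. The walk from $z$ to $x$ also has one at $x$, as for L1.

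Join the two walks at $z$, and stop at the first visit to $x$. This visit has an arrowhead at $x$, since $x$ can occur on the walk from $w$ to $z$ only as a collider. Starting from the last visit to $w$ shows that $w$ is linked.

**C1:** Suppose $t$ is linked. Linking walks avoid $T$, whose members are not linked. If $w=x$, the walk for $t$ contradicts the stated independence. Otherwise, join the walks for $w$ and $t$ at the collider $x$. A shortest subwalk between $w$ and $t$ contradicts the independence.

Thus $y\in C$ makes $Z$ admissible. If also $x\not\perp y\mid Z$, the corresponding open walk has a tail at $x$. Since $x\notin\mathrm{An}(Z)$, it follows that $x$ is an ancestor of $y$. □

### Proof of Theorem 2 (Completeness)

**Lemma 1.** *Let $u\leftrightarrow v$ be an edge of a MAG $M$. If adding $u\to v$ changes the separations, then there are non-adjacent $a,b$ such that $v\in\mathrm{An}(\{a,b\})$, $u\notin\mathrm{An}(\{a,b\})$, and $a\not\perp b\mid S_{ab}\cup\{d\}$ in $M$ for every descendant $d$ of $u$.*

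*Proof.* The enlarged graph $M'$ is acyclic and can only have lost separations. By Fact 3, it contains a path $\pi$ that is connecting given $S_{ab}$, for some $a,b$ non-adjacent in $M$. Put $A=\mathrm{An}_M(\{a,b\})$. If $v\notin A$, then $A$ is ancestral in $M'$ and $\pi$ is connecting in $M$, which is impossible. So $v\in A$, and $\pi$ lies in $A\cup\mathrm{An}_M(u)$.

If $\pi$ uses $u\to v$, replace that edge by $u\leftrightarrow v$. We obtain a path $\pi'$ in $M$ with no non-collider in $S_{ab}$. If $u\in A$, it would be connecting given $S_{ab}$, so $u\notin A$. A descendant $d$ of $u$ therefore has no child in $A\cup\mathrm{An}_M(u)$, and cannot be a non-collider on $\pi'$. Hence $\pi'$ is connecting given $S_{ab}\cup\{d\}$. □

Let $N$ be the final set produced by N1–N3. Call a MAG a *candidate* if it is equivalent to the true graph and $\mathcal W$ is ancestral in it. By Theorem 1, $N$ contains no descendant of $x$ in any candidate.

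**Lemma 2.** *In some candidate, every variable outside $N$ is a descendant of $x$.*

*Proof.* Choose a candidate $M$ with $|\mathrm{An}(x)|$ as small as possible and, subject to this, with as many ancestor–descendant pairs as possible. It has three properties.

(a) *If $u\leftrightarrow v$ and $u\in\mathrm{An}(x)$, then $\mathrm{An}(v)\subseteq N$.*

Suppose not, so that $v\notin\mathcal W$. By Lemma 1 with $d=x$, and by N2, adding $u\to v$ changes no separation. It leaves $\mathcal W$ ancestral and $\mathrm{An}(x)$ unchanged, and it creates a new ancestor pair. By Fact 2, this contradicts the choice of $M$.

(b) *If $a\ast\!\!\to u\leftarrow\!\!\ast\, b$, with $a,b$ non-adjacent and $u\in\mathrm{An}(x)$, then $a,b\in N$.*

The path is not connecting given $S_{ab}$, so neither $u$ nor $x$ is in $\mathrm{An}(\{a,b\})$. It is connecting given $S_{ab}\cup\{x\}$, so N2 applies.

(c) *If $a,b\in N\cup\{x\}$ are joined by a path with no colliders and no interior vertex in $N$, then they are adjacent.*

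Otherwise start from $S_{ab}$, which does not contain $x$, and delete members outside $N$ for as long as separation persists. By N3 the remaining set lies in $N$, so it cannot block the path.

We now show that $\mathrm{An}(x)\subseteq N\cup\{x\}$. Suppose not, and let $R$ be a connected component of the subgraph on $\mathrm{An}(x)\setminus(N\cup\{x\})$. Let $J\subseteq N\cup\{x\}$ consist of the children of $R$ in $\mathrm{An}(x)\setminus R$, and put $B=R\cup J$. Each vertex of $B$ has an ancestor outside $N$. Thus $B\cap\mathcal W=\emptyset$, and by (a) no vertex of $B$ has a spouse in $\mathrm{An}(x)$.

*All vertices of $B$ have the same parents and spouses outside $B$.* Take an edge $r\to v$ with $r\in R$ and $v\in B$, and take $p\notin B$.

- Suppose $p\ast\!\!\to v$. By (b), $p$ is adjacent to $r$. An edge $r\to p$ would put $p$ in $B$ if $p\to v$, and would contradict (a) if $p\leftrightarrow v$. So $p\ast\!\!\to r$.
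- Suppose $p\ast\!\!\to r$. Then $p\in N$, by (a) if $p$ is a spouse and by the definition of $R$ if it is a parent. Continue $r\to v$ along a directed path through $R$ until it reaches some $j\in J$. By (c), $p$ is adjacent to $j$. Since $r\notin\mathrm{An}(p)$, the edge is $p\ast\!\!\to j$. Applying the previous point backwards along the path gives $p\ast\!\!\to v$.

Edges such as $r\to v$ connect $B$. Moreover, an edge $p\ast\!\!\to v$ into $B$ is directed exactly when $p\in\mathrm{An}(x)$. The claim follows.

*The set $J$ is a clique.* For distinct $j,j'\in J$, take a shortest path $j\leftarrow r_1\cdots r_\ell\to j'$ with interior in $R$. A collider on it would have two non-adjacent neighbours in $R$, contrary to (b). So (c) applies.

By (b), the subgraph on $B$ is now a DAG without unshielded colliders, so its skeleton is chordal. Maximum cardinality search, started on $J$, orients this skeleton acyclically, without unshielded colliders, and with $J$ first (Tarjan and Yannakakis, 1984). By Fact 5, this orientation is reached by covered reversals within $B$. These are also covered in the whole graph, because the outside parents and spouses agree. The result is a candidate in which $\mathrm{An}_M(x)\setminus R$ is ancestral, contradicting the choice of $M$.

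Hence $\mathrm{An}(x)\subseteq N\cup\{x\}$. Finally, suppose some non-descendant of $x$ lies outside $N$, and let $v$ be the first in a topological order. It is not a parent or child of $x$, and by (a) it is not a spouse. Also $S_{xv}\subseteq N$. Thus N1 adds $v$ to $N$, a contradiction. □

To prove the theorem, assume that $y\notin N$ and that

(∗) every equivalent structure in which $x$ is an ancestor of $y$ has an admissible set.

We must derive `'±'`. Among the candidates described in Lemma 2, take $M$ with as many ancestor pairs as possible. Put $A=\mathrm{An}(y)$, which contains $x$, and let $\Delta$ be the district of $x$ in the subgraph on $A$.

We have $\Delta\setminus\{x\}\subseteq N$. Otherwise a bidirected path leads from $x$ through $A\cap N$ to a proper descendant $t\in A$ of $x$. Extend it by a directed path from $t$ to $y$. After deleting the edges out of $x$, this path is connecting given any set of non-descendants of $x$, contrary to (∗).

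Put $Z=(\Delta\cup\mathrm{Pa}(\Delta))\setminus\{x\}\subseteq N$. Let $\Sigma$ be the set of vertices outside $\Delta$ that have a spouse in $\Delta$. Note that $\Sigma\cap A=\emptyset$.

**The rules put $Z\cup\Sigma$ in $L$.** Each $w\in Z\cup\Sigma$ is joined to $x$ by a path whose interior vertices are colliders in $\Delta$. So $w\not\perp x\mid Z\setminus\{w\}$, and L1 applies if $w\in N$.

Now let $w\in\Sigma\setminus N$, with spouse $v\in\Delta$. Since $w$ descends from $x$, we have $v\ne x$, so $v\in Z$. By the choice of $M$, adding $v\to w$ changes the separations. Lemma 1 with $d=v$ then gives condition (i) of L2, because $\mathrm{An}(\{a,b\})$ contains $w$ and hence $x$. Each $z\in Z$ is also joined to $w$ by a path whose interior vertices are colliders in $\Delta$, which completes condition (ii).

**The rules put $y$ in $C$.** Let $E\supseteq A$ be the set of vertices with no ancestor in $\Sigma$. In any ancestral set between $\Delta$ and $E$, the district of $x$ is $\Delta$. We treat three kinds of vertex $t\notin Z\cup\{x\}$. Together they cover $A\setminus(Z\cup\{x\})$, and so include $y$.

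*Case 1: $t\in E\cap N$.* Here $x$ has no child in $\mathrm{An}(\Delta\cup\{t\})$. Fact 4 gives $x\perp t\mid Z$, and C1 applies.

*Case 2: $t\in E\setminus N$ and $\Delta\not\subseteq\mathrm{An}(t)$.* Let $w$ be the last vertex of $\Delta\setminus\mathrm{An}(t)$ in a topological order. Then $w\in Z$, and $w$ has no child in $\mathrm{An}(\Delta\cup\{t\})$. Fact 4 gives $w\perp t\mid(Z\cup\{x\})\setminus\{w\}$, and C1 applies.

*Case 3: $t\in A\setminus N$ and $\Delta\subseteq\mathrm{An}(t)$.* We use induction along a topological order. A member of $Z\cup\{x\}$ adjacent to $t$ is a parent of $t$. A member of $\Sigma$ adjacent to $t$ is a spouse of $t$, because it lies outside $A$ and has a spouse in $\mathrm{An}(t)$.

We claim that some member of $Z\cup\{x\}\cup\Sigma$ is not adjacent to $t$. Suppose all are adjacent. Adding $x\leftrightarrow t$ to $M$ leaves no admissible set, so by (∗) it changes the separations. By Fact 3, some pair $a,b$ that is non-adjacent in $M$ acquires a connecting path given $S_{ab}$. All interior vertices of this path lie in $S_{ab}$, and so are colliders. The path uses the new edge, say with $x$ nearer to $a$.

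Going back from $x$ towards $a$, let $r$ be the first vertex outside $\Delta$, or let $r=a$ if there is none. Then $r\in Z\cup\{x\}\cup\Sigma$, and $r\in\Sigma$ if $r\neq a$. Replacing the segment from $r$ to $t$ by the edge of $M$ between them gives a connecting path in $M$. This contradiction proves the claim.

Let $w$ be the first member of $Z\cup\{x\}\cup\Sigma$, in a topological order, that is not adjacent to $t$. Then $w\perp t\mid S_{wt}$, and $S_{wt}$ contains $(Z\cup\{x\})\setminus\{w\}$. So C1 applies once we show that $T=S_{wt}\setminus(Z\cup\{x\})$ lies in $C$.

Members of $T$ that are ancestors of $t$ are covered by Cases 1 and 2 and the induction hypothesis. Any other member is a proper ancestor of $w$, and then $w\in\Sigma$. No $\sigma\in\Sigma$ is a proper ancestor of $w$. For if it were, it would be a spouse of $t$, and the path $w\leftrightarrow\cdots\leftrightarrow\sigma\leftrightarrow t$ through $\Delta$ would be connecting given $S_{wt}$.

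Thus the proper ancestors of $w$ lie in $E$. None of them descends from all of $\Delta$, because $w$ has a spouse in $\Delta$. So Cases 1 and 2 cover the rest of $T$.

Hence $y\in C$. A directed path gives $x\not\perp y\mid Z$, and the rules infer `'±'`. □

### Proof of Theorem 3 (Upper bound)

By Theorems 1 and 2, if a verdict has a certificate then the rules infer a verdict of the same kind. Rules N1–N3 use at most two tests, including at most one independence, per variable added. This gives $2k+2$ for `'0'`.

For `'±'`, take the derivation constructed above, and let $j=|\mathcal K\setminus N|$. It uses

- at most $2(k-j)$ tests for $N$;
- at most $n$ tests of the form $w\not\perp x\mid Z\setminus\{w\}$;
- at most $n+2$ further tests for each of at most $j$ applications of L2;
- at most $n+1$ tests for C1, and one final dependence.

The total is at most $kn+2k+2n+2<(k+2)(n+2)$. At most $(k-j)+j+(n+1)$ of the tests are independences.

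Now suppose `'±'` has a certificate for a prescribed set $Z_0$. Then $Z_0$ is admissible in $M$, so $Z_0\subseteq N$. Both $Z$ and $Z_0$ separate $x$ from $y$ in the graph $M^-$ obtained by deleting the edges out of $x$. Transform $Z$ into $Z_0$ one variable at a time: add the missing members of $Z_0\cap A$, delete $Z\setminus Z_0$, and add $Z_0\setminus A$ in topological order. This takes at most $n$ steps. By (2) and (3), every intermediate set separates $x$ from $y$ in $M^-$.

If $S$ and $S\cup\{v\}$ both separate, then $v\perp x\mid S$ or $v\perp y\mid S$ in $M^-$. Otherwise two open walks could be joined at $v$, giving a walk open for one of the two sets. By the graphoid axioms, $M^-$ therefore satisfies
$$v\perp x\mid S\qquad\text{or}\qquad v\perp y\mid S\cup\{x\}.$$
In any graph where $S\cup\{v\}$ contains no descendant of $x$, neither statement is affected by deleting the edges out of $x$. By the same axioms, either one implies that $S$ is admissible exactly when $S\cup\{v\}$ is. Each step thus costs one test. □

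### Proof of Theorem 4 (Lower bound)

**The true graph.** Fix $s\ge1$ and $h\ge4$. For now, let the baseline set be $Z=\{p\}\cup Q$ with $|Q|=2h$. The other variables are $x$, $y$, $w_1,\dots,w_s$ and $c_1,\dots,c_s$, where $c_1=y$ if $s=1$. The graph $G$ has the following edges:

- a complete DAG on $Z$ in which $p$ comes first;
- $x\leftrightarrow q$, $w_l\leftrightarrow q$ and $x\to w_l$, for all $q\in Q$ and all $l$;
- $v\to c_l$, for all $v\in Z\cup\{x\}$ and all $l$;
- $w_l\leftrightarrow w_{l'}$, $c_l\leftrightarrow c_{l'}$ and $w_l\leftrightarrow c_{l'}$, for all $l\ne l'$;
- $c_l\to y$ for all $l$, if $s\ge2$.

This is a MAG. Its non-adjacent pairs give the statements
$$p\perp x,\qquad p\perp w_l\mid x,\qquad w_l\perp c_l\mid Z\cup\{x\}, \tag{4}$$
and, if $s\ge2$, the statements $a\perp y\mid S_{ay}$ for $a\notin\{c_1,\dots,c_s\}$.

As in example (1), L2 puts every $w_l$ in $L$. Rule C1 then puts every $c_l$ in $C$, and then $y$. So `'±'` has a certificate.

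**A random alternative.** Split the positions $1,\dots,2h$ into $h$ *$x$-positions*, including $1,2,2h-1,2h$, and $h$ *$w$-positions*, including $3$ and $2h-2$. Choose an index $i\in\{1,\dots,s\}$ and an ordering of $Q$, uniformly and independently. Obtain $H$ from $G$ as follows:

- orient the edges within $Q$ by the ordering;
- delete $x\leftrightarrow q$ for each $q$ in a $w$-position;
- delete $w_i\leftrightarrow q$ for each $q$ in an $x$-position;
- add $x\leftrightarrow c_i$.

Since $H$ contains both $x\to c_i$ and $x\leftrightarrow c_i$, with $c_i\in\mathrm{An}(y)$, it has no admissible set. In fact the effect is not identifiable in $H$, by the hedge criterion of Shpitser and Pearl (2006).

**Every independence of $G$ holds in $H$.** By Fact 3 it suffices to check the statements listed above. The first two in (4) hold because $p$ is isolated in the subgraph on the ancestral set $\{p,x,w_l\}$. For $s\ge2$, those about $y$ hold because its only neighbours are its parents.

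A connecting path for the third statement in (4) would have only colliders from $Z\cup\{x\}$ as interior vertices. It would have to end in $q\leftrightarrow x\leftrightarrow c_i$, with $l=i$ and $q$ in an $x$-position. But this $q$ is not adjacent to $w_i$, and its only spouse in $Z\cup\{x\}$ is $x$. So there is no such path.

**Each dependence of $G$ rarely fails in $H$.** Fix a statement $a\not\perp b\mid S$ that is true in $G$. We show that it fails in $H$ with probability at most
$$\varepsilon=\max\left\{\binom h2^{-1},\ \frac{3}{sh}\right\}.$$
Pairs that remain adjacent cannot fail. This leaves five cases.

1. *The pair $x,q$, with $q\in Q$.* Failure requires $q$ to be in a $w$-position. Consider $q'$ in an $x$-position. If it precedes $q$, the path $x\leftrightarrow q'\to q$ forces $q'\in S$. If it follows $q$, the path $x\leftrightarrow q'\leftarrow q$ forces $q'\notin S$.

   Condition on the position of $q$ and on the set of variables in $x$-positions. Those in $S$ must occupy exactly the first $\alpha$ of these positions, where $\alpha$ counts the $x$-positions before $q$. Since $2\le\alpha\le h-2$, the probability is at most $\binom h\alpha^{-1}\le\binom h2^{-1}$.

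2. *The pair $w_l,q$.* Failure requires $l=i$ and $q$ in an $x$-position. The probability that $q$ is in one of the four outermost positions is $2/h$. In any other $x$-position it has $w$-positions on both sides, and the argument of case 1 gives conditional probability at most $1/h$. The total is at most $3/(sh)$.

3. *The pairs $p,x$ and $p,w_l$.* Dependence in $G$ requires $S$ to contain some $d\in Q\cup\{c_1,\dots,c_s,y\}$. Fix such a $d$. In $H$, the variable $q$ in position 1 is an ancestor of $d$. So $p\to q\leftrightarrow x$ is connecting, as is $p\to q\leftrightarrow w_l$ for $l\ne i$. For $l=i$, the variable in position 3 serves unless $d$ is in position 1 or 2. The failure probability is at most $1/(sh)$.

4. *The pair $w_l,c_l$.* Here $S\ne Z\cup\{x\}$. If $x\notin S$, then $w_l\leftarrow x\to c_l$ is connecting. If $S\not\subseteq Z\cup\{x\}$, then $w_l\leftrightarrow w_{l'}\leftrightarrow c_l$ or $w_l\leftrightarrow c_{l'}\leftrightarrow c_l$ is connecting for some $l'\ne l$.

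   Otherwise fix $z\in Z\setminus S$. Any path $w_l\leftrightarrow z\to c_l$ or $w_l\leftrightarrow q\leftarrow z\to c_l$ is connecting, since $Q\subseteq\mathrm{An}(c_l)$. One of these exists in $H$ unless $l=i$ and $z$ is in one of the last two positions. The failure probability is at most $1/(sh)$.

5. *A non-adjacent pair $a,y$, with $s\ge2$.* Dependence in $G$ requires some $c_l\notin S$. If $a\ne w_l$, then $a\ast\!\!\to c_l\to y$ is connecting in $H$. If $a=w_l$, then $w_l\leftrightarrow c_{l'}\leftrightarrow c_l\to y$ is connecting for any $l'\ne l$. So the statement never fails.

By the union bound, any list of true tests with fewer than
$$1/\varepsilon=\min\left\{\binom h2,\ \frac{sh}3\right\} \tag{5}$$
dependences is satisfied by some $H$, however many independences it contains. Such a list is not a certificate. Tests between sets do not help, because a d-connection between two sets is implied by one that holds between two of their members.

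**Choice of parameters.** Unused covariates are left isolated in both graphs. If $m\ge k$, take $h=\lfloor(m-1)/2\rfloor$ and $s=\max\{1,\lfloor k/2\rfloor\}$. Then (5) is $\Omega(km)=\Omega(kn)$.

If $m<k$, take $s=h=\lfloor(k-3)/4\rfloor$, and place all covariates of the construction, including $Z$, in $\mathcal K$. Add two further covariates $e,e'$ to both $G$ and $H$. They are not adjacent to each other, and each is a child of every member of $Z$ and a spouse of every remaining variable of the construction.

Since $e$ and $e'$ have no children, statements that do not involve them are unchanged. In both graphs, conditioning on either of them connects every pair of the original variables, and the only subset of the original variables that separates $e$ from $e'$ is $Z$. Hence $G$ and $H$ agree on all new statements, and (5) still holds. Rule N2, applied to $e\perp e'\mid Z$ and $e\not\perp e'\mid Z\cup\{x\}$, puts $Z$ in $N$, so `'±'` still has a certificate. Now (5) is $\Omega(k^2)=\Omega(kn)$.

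In both cases, $n\ge40$ ensures $h\ge4$. □

## References

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *UAI*.

Claassen, T. and Heskes, T. (2011). A logical characterization of constraint-based causal discovery. In *UAI*.

Entner, D., Hoyer, P. O., and Spirtes, P. (2013). Data-driven covariate selection for nonparametric estimation of causal effects. In *AISTATS*.

Franquesa Monés, M., Zhang, J., and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

LaPlante, S., Triantafillou, S., and Perković, E. (2025). Data-driven adjustment for multiple treatments. arXiv preprint.

Liu, Z., Li, Z., Xie, F., Zeng, Y., Zhang, H., and Zhang, K. (2026). Local covariate selection for average causal effect estimation without pretreatment and causal sufficiency assumptions. arXiv:2605.21548.

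Maathuis, M. H. and Colombo, D. (2015). A generalized back-door criterion. *Annals of Statistics*, 43(3).

Pearl, J. (2009). *Causality*. Cambridge University Press, 2nd edition.

Pearl, J. and Paz, A. (2014). Confounding equivalence in causal inference. *Journal of Causal Inference*, 2(1).

Perković, E., Textor, J., Kalisch, M., and Maathuis, M. H. (2018). Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *Journal of Machine Learning Research*, 18.

Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30(1).

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics*, 30(4).

Sadeghi, K. and Lauritzen, S. (2014). Markov properties for mixed graphs. *Bernoulli*, 20(2).

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*.

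Spirtes, P., Meek, C., and Richardson, T. (1999). An algorithm for causal inference in the presence of latent variables and selection bias. In *Computation, Causation, and Discovery*. AAAI Press.

Tarjan, R. E. and Yannakakis, M. (1984). Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing*, 13(3).

Tian, J. (2005). Generating Markov equivalent maximal ancestral graphs by single edge replacement. In *UAI*.

Watson, D. S. and Silva, R. (2022). Causal discovery under a confounder blanket. In *UAI*.

Zhang, Jiaqi, Shiragur, K., and Uhler, C. (2024). Membership testing in Markov equivalence classes via independence queries. In *AISTATS*.

Zhang, Jiji (2008a). Causal reasoning with ancestral graphs. *Journal of Machine Learning Research*, 9.

Zhang, Jiji (2008b). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172.

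Zhang, Jiji and Spirtes, P. (2005). A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. In *UAI*.
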